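\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm,cite}
\newtheorem{definition}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\h}{\widehat{h}}
\newcommand{\gs}{\gamma^*}

\begin{document}

\title{Spectrum Coordination with Many Secondary Users in Energy Efficient Cognitive Radio Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Haddad, Hayel and Habachi showed that the energy efficiency game between one primary user (PU) and one secondary user (SU) on two carriers has a Stackelberg equilibrium for all channel gains, and that the two users usually take distinct carriers. We treat any number $N$ of mutually interfering SUs on any number $K$ of carriers. Powers are not capped, and the PU optimizes over the outcomes in which the SUs are at a pure Nash equilibrium. With a common receiver, and with user-dependent efficiency functions and circuit powers, we prove that a Stackelberg equilibrium exists for all gains if and only if the most demanding SU cannot be locked out of every carrier by the other SUs. For a common SINR target $\gs$ this reads $N\le K\lceil 1/\gs\rceil$. With separate receivers the exact condition is $N\le K$. For almost all gains the PU's power vector is then unique up to a scalar, and unique if its circuit power is positive. For a common receiver, a common efficiency function and no circuit power, we show that a matching condition decides whether there is an orthogonal equilibrium that costs the PU nothing. When $\gs\ge1$ and $N<K$, we bound the PU's loss for all gains, and prove that its equilibrium utility becomes NP-hard to approximate as soon as an SU's gains may differ by a factor larger than $1+\gs$.
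\end{abstract}

\section{Introduction}

In an energy efficient power control game, each transmitter maximizes the number of bits it delivers per joule \cite{goodman}. Meshkati \emph{et al.} \cite{meshkati} studied this game on several carriers. A user responds to the others by picking its best carrier and reaching a fixed signal to interference plus noise ratio (SINR) $\gs$ there. These responses can be incompatible, and for some channel gains there is no pure Nash equilibrium (NE). Haddad, Hayel and Habachi \cite{hhh} showed that the hierarchy of a cognitive radio network removes the difficulty for two users and two carriers. If the primary user (PU) moves before the secondary user (SU), an equilibrium exists for all gains, and in most cases the users occupy distinct carriers.

Later work has extended this result in three directions. The game with one follower and any number of carriers is solved in \cite{twouser}. Several followers are allowed in \cite{hetnet}, but they do not interfere with each other. The multi-level model of \cite{multilevel} lets a user suffer interference only from the levels above it. The algorithms given there produce approximate equilibria, which are exact under a sufficient condition on the gains. All three papers assume a common efficiency function, no circuit power, and at least as many carriers as users. Followers who do interfere with each other are treated in \cite{lasaulce}, on a single carrier.

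We consider one PU and $N$ mutually interfering SUs on $K$ carriers. The SUs now play the game of \cite{meshkati} among themselves, so a given action of the PU may leave them without a pure NE. The PU therefore chooses among the outcomes in which they are at a pure NE (Definition~\ref{def:se}), and the first question is whether there is any such outcome. Our approach is to view the PU's interference as a system of prices on the carriers, which steers the SUs to a stable assignment. As in \cite{hhh}, transmit powers are not capped.

The paper makes three contributions.
\begin{itemize}
\item \emph{Existence and uniqueness} (Prop.~\ref{prop:main}). We determine exactly which populations of SUs have a Stackelberg equilibrium for all channel gains, both with a common receiver and with separate receivers. Users may have different efficiency functions and circuit powers, and with a common receiver they may outnumber the carriers. For almost all gains the PU's power vector is unique up to a scalar, and unique if its circuit power is positive.
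\item \emph{Spectrum coordination} (Props.~\ref{prop:hall}--\ref{prop:rayleigh}). Here we keep the physical model of \cite{hhh}: a common receiver, a common efficiency function and no circuit power. We give a necessary and sufficient condition for an orthogonal equilibrium that costs the PU nothing. For $N<K$ we bound the PU's loss when the condition fails (if $\gs\ge1$), and we find how often it fails under Rayleigh fading as $K\to\infty$ (if $\gs>1$).
\item \emph{Complexity} (Prop.~\ref{prop:hard}). In that model, with $\gs\ge1$ and $N<K$, the equilibrium is explicit if each SU's gains lie within a factor $1+\gs$ of each other. For any larger factor, the PU's equilibrium utility is NP-hard to approximate.
\end{itemize}

Several of our tools come from other areas. Prices that support an assignment are due to Shapley and Shubik \cite{shapley}, and the factor $1+\gs$ acts like the slack in Bertsekas' auction algorithm \cite{bertsekas}. Covering lemmas of Knaster--Kuratowski--Mazurkiewicz (KKM) type are used to find prices in \cite{gale,azrieli}. Rooting a forest of ties is an idea from scheduling \cite{lst}. Matchings between users and their good channels appear in \cite{naparstek}, and hardness results for leaders in congestion games appear in \cite{castiglioni}.

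Sections~\ref{sec:model}--\ref{sec:game} set up the network, the utilities and the game. Section~\ref{sec:se} treats existence and uniqueness, and Section~\ref{sec:coord} treats coordination. Section~\ref{sec:impl} concerns computation, Section~\ref{sec:num} works out examples, and Section~\ref{sec:conc} concludes. The longer proofs are in the Appendix.

\section{The Cognitive Radio System Model}\label{sec:model}

The PU has index $0$, the SUs have indices $1,\dots,N$, and the carriers have indices $1,\dots,K$. User $n$ chooses a power vector $\mb p_n=(p_{n1},\dots,p_{nK})\in[0,\infty)^K$. It \emph{uses} carrier $k$ if $p_{nk}>0$. Let $g_{mnk}>0$ be the gain on carrier $k$ from transmitter $m$ to the receiver of user $n$. We divide all gains by the noise variance, so that the noise has power $1$. The \emph{effective gain} and the SINR of user $n$ on carrier $k$ are
\begin{equation}\label{eq:sinr}
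\h_{nk}=\frac{g_{nnk}}{1+\sum_{m\ne n}g_{mnk}\,p_{mk}},\qquad \gamma_{nk}=\h_{nk}\,p_{nk}.
\end{equation}
We speak of \emph{separate receivers} when the $g_{mnk}$ are arbitrary. We speak of a \emph{common receiver} when $g_{mnk}=g_{mk}$ does not depend on $n$, as in \cite{hhh}. In that case let $T_k=1+\sum_{m=0}^N g_{mk}p_{mk}$ be the total power received on carrier $k$. Then \eqref{eq:sinr} gives
\begin{equation}\label{eq:T}
g_{nk}p_{nk}=\frac{\gamma_{nk}}{1+\gamma_{nk}}\,T_k,\qquad
\h_{nk}=\frac{g_{nk}(1+\gamma_{nk})}{T_k}.
\end{equation}

\section{Network Energy Efficiency Analysis}\label{sec:ee}

User $n$ has a rate $R_n>0$, a circuit power $c_n\ge0$ and an efficiency function $f_n:[0,\infty)\to[0,1]$. Its utility, in bits per joule, is
\begin{equation}\label{eq:u}
u_n=\frac{R_n\sum_{k}f_n(\gamma_{nk})}{c_n+\sum_k p_{nk}},
\end{equation}
with $u_n=0$ if $\mb p_n=0$. Each $f_n$ is \emph{sigmoidal}. By this we mean that it is continuously differentiable and strictly increasing, that $f_n(0)=f_n'(0)=0$, and that it is strictly convex up to some point and strictly concave beyond it.

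We use the following standard facts \cite{rodriguez}. The function $xf_n'(x)-f_n(x)$ has a unique positive zero $\gs_n$, the \emph{target} of user $n$. It is positive on $(0,\gs_n)$ and negative afterwards. The target lies in the concave part of $f_n$, and $f_n(x)/x$ increases up to the target and decreases after it.

On $[\gs_n,\infty)$, the function $f_n(x)-xf_n'(x)$ increases from $0$ while $f_n'$ decreases to $0$. Their ratio $f_n(x)/f_n'(x)-x$ therefore increases continuously from $0$ to $\infty$. Let $S_n$ be its inverse, which is continuous and increasing with $S_n(0)=\gs_n$. Differentiation shows that, for $z\ge0$,
\begin{equation}\label{eq:S}
\max_{x>0}\frac{f_n(x)}{z+x}=f_n'(S_n(z)),\quad\text{attained only at }x=S_n(z).
\end{equation}

The \emph{basic model} is the model of \cite{hhh} with arbitrary $N$ and $K$. It has a common receiver, a common efficiency function $f$ with target $\gs$, and $c_n=0$ for all $n$.

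\section{The Game Theoretic Framework}\label{sec:game}

\subsection{The non-cooperative game among the secondary users}

The SUs observe $\mb p_0$ and then move simultaneously. A profile $(\mb p_0,\dots,\mb p_N)$ is \emph{admissible} if the SUs are at a pure NE, that is, if for each $n\ge1$ the vector $\mb p_n$ maximizes $u_n$ given all the other vectors.

\subsection{The hierarchical game formulation}

\begin{definition}\label{def:se}
A \textbf{Stackelberg equilibrium} (SE) is an admissible profile that maximizes $u_0$ among all admissible profiles.
\end{definition}

This is the optimistic bi-level formulation with followers in pure strategies, used for instance in \cite{castiglioni}. A single SU can answer every $\mb p_0$. For $N=1$ the definition is thus that of \cite{hhh}, with ties broken in favor of the PU, as they are in the equilibria computed there.

\section{Characterization of the Stackelberg Equilibrium}\label{sec:se}

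\subsection{The secondary users' power control vectors}

An SU with a circuit power may prefer to use several carriers, so we need a small extension of the best-response rule of \cite{meshkati}. That rule is part (iii) below.

\begin{prop}\label{prop:br}
Fix the powers of all users other than $n$.
\begin{itemize}
\item[(i)] Every best response of user $n$ uses a carrier of largest effective gain. On each carrier $k$ that it uses, $\gs_n\le\gamma_{nk}\le S_n(c_n\h_{nk})$.
\item[(ii)] Suppose that $\h_{nl}\le \h_{nk}\,\gs_n/(\gs_n+c_n\h_{nk})$ for all $l\ne k$. Then using only carrier $k$, with SINR $S_n(c_n\h_{nk})$, is a best response.
\item[(iii)] If $c_n=0$, the best responses are the nonzero vectors that use only carriers of largest effective gain, each with SINR $\gs_n$.
\end{itemize}
\end{prop}

The proof is in Appendix~\ref{app:br}.

Define the \emph{load} of SU $n$ and the load of a group $G$ of SUs by
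\[
w_n=\frac{\gs_n}{1+\gs_n},\qquad w(G)=\sum_{n\in G}w_n .
\]
With a common receiver, \eqref{eq:T} and Prop.~\ref{prop:br}(i) show that an SU who uses carrier $k$ contributes at least $w_nT_k$ to $T_k$. The noise also contributes, so in every admissible profile
\begin{equation}\label{eq:load}
w(\{n\ge1: p_{nk}>0\})<1\quad\text{for all }k.
\end{equation}

\subsection{The primary user's power control vector}

Number the SUs so that SU $1$ has the largest target. By \eqref{eq:load}, a group of load at least $1-w_1$ locks SU $1$ out of any carrier that the group occupies. Our condition says that this cannot happen on all carriers at once:
\begin{equation}\label{eq:C}
\text{there are no $K$ pairwise disjoint groups }G_1,\dots,G_K\subseteq\{2,\dots,N\}\text{ with }w(G_k)\ge1-w_1\text{ for all }k.\tag{C}
\end{equation}

\begin{prop}\label{prop:main}\textbf{(First main result) Existence and uniqueness.}
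Fix $N$, $K$, sigmoidal functions $f_0,\dots,f_N$ and circuit powers $c_0,\dots,c_N\ge0$.
\begin{itemize}
\item[(a)] With a common receiver, an SE exists for all channel gains if and only if \eqref{eq:C} holds. If \eqref{eq:C} fails, there is no admissible profile on a nonempty open set of gains. If all SUs have the same target $\gs$, then \eqref{eq:C} is equivalent to
\[
N\le K\lceil 1/\gs\rceil ,
\]
and for larger $N$ no choice of gains admits an SE.
\item[(b)] With separate receivers, an SE exists for all channel gains if and only if $N\le K$.
\item[(c)] Assume the existence condition of (a) or (b). Fix any gains and, for $\mb a\in(0,\infty)^K$, replace $g_{0nk}$ by $g_{0nk}/a_k$ for all $n\ge0$ and all $k$. For Lebesgue almost every $\mb a$, the PU's power vectors at all SEs are positive multiples of one vector. If $c_0>0$, they are equal.
\end{itemize}
\end{prop}

With a common receiver, (c) applies to all gains of the SUs and almost all gains of the PU. Condition \eqref{eq:C} holds whenever $N\le K$, so the existence theorem of \cite{hhh} is the case $N=1$, $K=2$ of (a).

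The proof is in Appendix~\ref{app:main}. It rests on the next lemma, in which $1/y_k$ is the price of carrier $k$. The lemma gives prices at which every SU can take a favorite carrier without overloading it.

\begin{lemma}\label{lem:price}
Let $w_1,\dots,w_N\in(0,1)$, with $w_1$ the largest, satisfy \eqref{eq:C}. For any numbers $v_{nk}>0$ there are $\mb y\in(0,\infty)^K$ and a map $\mu$ from SUs to carriers such that
\begin{equation}\label{eq:price}
v_{n\mu(n)}\,y_{\mu(n)}=\max_k v_{nk}y_k\quad\text{for all }n,\qquad w(\mu^{-1}(k))<1\quad\text{for all }k.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta=\{\mb y\ge0:\sum_k y_k=1\}$. The KKM lemma \cite{kkm} states that closed sets $F_1,\dots,F_K\subseteq\Delta$ have a common point if every $\mb y\in\Delta$ lies in some $F_k$ with $y_k>0$.

Assume first that the numbers $\log v_{nk}$ are linearly independent over the rationals. For $\mb y\in\Delta$ put
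\[
B_k(\mb y)=\{n: v_{nk}y_k=\max_l v_{nl}y_l\}.
\]
This set is empty if $y_k=0$. The bipartite graph joining each carrier $k$ to the SUs in $B_k(\mb y)$ is a forest. Indeed, multiplying the equalities $v_{nk}y_k=v_{nl}y_l$ around a cycle would cancel the $y_k$ and give a nontrivial integer relation among the $\log v_{nk}$.

The sets $F_k=\{\mb y\in\Delta: w(B_k(\mb y))\ge1\}$ are closed, being finite unions of polytopes, and $y_k>0$ on $F_k$. Suppose that they cover $\Delta$. By the KKM lemma they have a common point $\mb y$. The forest at this point has no isolated vertex. Root each of its trees at an SU, choosing SU $1$ as the root of the tree that contains it. Every carrier $k$ then has exactly one parent, which is an SU. Let $G_k$ be the set of children of $k$. The sets $G_k$ are pairwise disjoint and do not contain SU $1$. Since $G_k$ is $B_k(\mb y)$ with one SU removed, $w(G_k)\ge1-w_1$. This contradicts \eqref{eq:C}. Hence some $\mb y\in\Delta$ lies in no $F_k$, and any $\mu$ with $n\in B_{\mu(n)}(\mb y)$ for all $n$ satisfies \eqref{eq:price}.

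A general array $(v_{nk})$ is a limit of arrays of the above kind. Along a subsequence $\mu$ is constant and $\mb y$ converges in $\Delta$, and \eqref{eq:price} passes to the limit. Each maximum in \eqref{eq:price} is positive. We may therefore replace the zero coordinates of $\mb y$ by small positive numbers.
\end{proof}

\begin{remark}
When $c_0=0$, the scalar in Prop.~\ref{prop:main}(c) cannot be removed for general sigmoidal functions. Take $N=K=1$, a common receiver and $c_0=c_1=0$. To reach an SINR $s<1/\gs_1$, the PU needs a power proportional to $\phi(s)=s/(1-\gs_1s)$, and higher SINRs are unattainable. Fix $0<s_1<s_2<1/\gs_1$ and a small $\epsilon>0$. Put
\[
f_0(s)=\epsilon\phi(s_1)(s/s_1)^{1/(1-\gs_1s_1)}\ \text{ on }[0,s_1],\qquad f_0=\epsilon\phi\ \text{ on }[s_1,s_2],
\]
and extend $f_0$ to a sigmoidal function with inflection point $s_2$. Then $f_0\le\epsilon\phi$ on $[0,1/\gs_1)$. Every SINR in $[s_1,s_2]$ is optimal for the PU, whatever the gains.
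\end{remark}

\section{Spectrum Coordination}\label{sec:coord}

In this section and the next we work in the basic model. A \emph{best carrier} of the PU is one that maximizes $g_{0k}$. We write $q_k=g_{0k}p_{0k}$ for the power received from the PU on carrier $k$.

\subsection{General result}

Alone in the network, the PU would obtain
\[
u^*=R_0\,\frac{f(\gs)}{\gs}\,\max_k g_{0k}.
\]
In every profile $u_0\le u^*$. Equality holds exactly when $\mb p_0\neq0$ and the PU uses only best carriers, is alone on them, and has SINR $\gs$ on each. We call an admissible profile \emph{perfectly coordinated} if $u_0=u^*$ and no carrier is used by two users. Such a profile is an SE. Define the set of \emph{acceptable} carriers of SU $n$ by
\[
A_n=\{k:(1+\gs)\,g_{nk}\ge\max_l g_{nl}\}.
\]

\begin{prop}\label{prop:hall}\textbf{(Second main result) Spectrum coordination.}
In the basic model, a perfectly coordinated SE exists if and only if some best carrier $b$ of the PU satisfies
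\begin{equation}\label{eq:H}
\Big|\bigcup_{n\in B}\big(A_n\setminus\{b\}\big)\Big|\ge|B|\quad\text{for every set $B$ of SUs.}\tag{H}
\end{equation}
In that case, let $\mu$ maximize $\sum_n g_{n\mu(n)}$ among the one-to-one maps with $\mu(n)\in A_n\setminus\{b\}$. Then
\begin{equation}\label{eq:closed}
p_{0b}=\gs/g_{0b},\qquad p_{n\mu(n)}=\gs/g_{n\mu(n)}\quad(1\le n\le N),
\end{equation}
with all other powers zero, is such an SE. If in addition $b$ is the only best carrier, every SE has this same $\mb p_0$. If \eqref{eq:H} holds and $\gs\ge1$, every SE is perfectly coordinated.
\end{prop}

\begin{proof}
By Hall's theorem \cite{hall}, \eqref{eq:H} holds if and only if there is a one-to-one map $\mu$ with $\mu(n)\in A_n\setminus\{b\}$ for all $n$.

Take a perfectly coordinated profile. Let $b$ be a carrier used by the PU and $\mu(n)$ a carrier used by SU $n$. These carriers are distinct, and $T_l\le1+\gs$ for all $l$. Prop.~\ref{prop:br}(iii) and \eqref{eq:T} give
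\[
g_{n\mu(n)}=\h_{n\mu(n)}\ge\h_{nl}\ge g_{nl}/(1+\gs)\quad\text{for all }l.
\]
So $\mu(n)\in A_n$, and \eqref{eq:H} holds.

Conversely, consider the profile \eqref{eq:closed}. On a carrier $l$ used by another user, $\h_{nl}=g_{nl}/(1+\gs)\le g_{n\mu(n)}$. On an idle carrier $l$, $\h_{nl}=g_{nl}$. If this exceeded $g_{n\mu(n)}$, then $l$ would lie in $A_n\setminus\{b\}$, and moving $n$ to $l$ would contradict the choice of $\mu$. The profile is therefore admissible, and it is perfectly coordinated.

It follows that every SE has $u_0=u^*$. This determines $\mb p_0$ when the best carrier is unique, and it forces the PU to be alone on its carriers. If $\gs\ge1$, then \eqref{eq:load} also keeps the SUs apart from each other.
\end{proof}

For $N=1$ and $K=2$, Condition \eqref{eq:H} gives cases (a), (b)(i) and (c)(i) in the proof of \cite[Prop.~4]{hhh}. The sufficient condition of \cite{multilevel} asks for an ordering in which the $i$th user has at least $i$ acceptable carriers, so that a matching can be found greedily.

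\subsection{Extreme case}

When \eqref{eq:H} fails, the PU may have to spend power on carriers that it does not want, in order to separate the SUs. We now bound this cost. Assume $N\le K-1$, and let $g_{n(1)}\ge\dots\ge g_{n(K)}$ be the ordered gains of SU $n$. Put
\[
D=\max\Big\{1+\gs,\ \max_{n\ge1}\frac{g_{n(1)}}{g_{n(N+1)}}\Big\},\qquad
D_0=\frac{\max_kg_{0k}}{\min_kg_{0k}},\qquad
\Lambda=D-1+(N-1)D_0\Big(\frac{D}{1+\gs}-1\Big).
\]
Note that $\Lambda\le NDD_0$.

\begin{prop}\label{prop:extreme}
In the basic model, let $\gs\ge1$ and $N\le K-1$, and let $b$ be a best carrier of the PU. The following hold for all gains.
\begin{itemize}
\item[(i)] At every SE no two SUs share a carrier, and
\[
u_0\ \ge\ \frac{R_0\,g_{0b}\,f(D-1)}{\Lambda}\ \ge\ \frac{\gs u^*}{NDD_0}.
\]
\item[(ii)] At every SE, the fraction of the PU's throughput $R_0\sum_kf(\gamma_{0k})$ that comes from carriers used by SUs is at most $\Lambda f(1/\gs)/f(\gs)$. If this number is less than $1$, the PU has a carrier to itself.
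\item[(iii)] The PU has a power vector for which the SUs have a pure NE, and for which every pure NE leaves $b$ to the PU and gives $u_0\ge\gs u^*/((1+\gs)NDD_0)$.
\end{itemize}
\end{prop}

The proof is in Appendix~\ref{app:extreme}. For $N=1$, the first bound in (i) is the utility found in \cite{hhh} for a PU who pushes the SU off its best carrier. Part (iii) shows that a guarantee of order $u^*/(NDD_0)$ does not depend on which NE the SUs select.

The following example shows that this order can be attained. Let $N$ be even, $K=N+1$ and $D\ge2(1+\gs)$. For $j\le N/2$, give SUs $2j-1$ and $2j$ gain $D$ on carrier $j$ and gain $1$ elsewhere. Give the PU gain $1$ on carrier $K$ and gain $1/D_0$ elsewhere. In an admissible profile, one SU of the $j$th pair does not use carrier $j$. Its effective gain on the carriers it uses is at most $1$, so $D\le T_j\le(1+\gs)(1+q_j)$. Hence $q_j\ge D/(2(1+\gs))$. At most one carrier is free of SUs, and on the others the PU's SINR is below $1/\gs$. Therefore
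\[
u_0\le\frac{4(1+\gs)\big(1+Nf(1/\gs)\big)R_0}{NDD_0}.
\]
As long as $Nf(1/\gs)\le1$, this matches (i) up to a factor that depends only on $f$. The PU uses at least $N/2$ carriers in this example. Thus the one-carrier form of the equilibrium in \cite{hhh,twouser,hetnet} does not persist when the SUs interfere with each other.

Under Rayleigh fading the extreme case is rare, even if there are as many users as carriers.

\begin{prop}\label{prop:rayleigh}
In the basic model, let $\gs>1$. Let the gains be independent and exponential, with means that depend only on the user. As $K\to\infty$, uniformly in $1\le N\le K-1$, Condition \eqref{eq:H} fails with probability
\[
(1+o(1))\,\Gamma(2+\gs)\,N\,K^{-1-\gs}.
\]
In particular, with probability $1-O(K^{-\gs})$ every SE is perfectly coordinated and the PU's power vector is unique.
\end{prop}

The proof is in Appendix~\ref{app:rayleigh}. For $N=1$, a bound of order $K^{-1-\gs}$ on the probability of sharing a carrier is given in \cite[Prop.~6]{twouser}.

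\section{Implementation Issues}\label{sec:impl}

Given the sets $A_n$, bipartite matching algorithms test \eqref{eq:H} and find the map $\mu$ of \eqref{eq:closed} in polynomial time. Suppose that $N\le K-1$ and that each SU's gains lie within a factor $1+\gs$ of each other, which is the hypothesis of \cite[Corollary~1]{hhh}. Then every carrier is acceptable and \eqref{eq:H} holds. The next result shows that the problem becomes hard as soon as this factor is enlarged.

\begin{prop}\label{prop:hard}
Fix a sigmoidal $f$ with $\gs\ge1$ and a number $\overline D>1+\gs$. Consider instances of the basic model with $N\le K-1$ and rational gains written in binary, in which all gains of the SUs lie in $[1,\overline D]$. It is NP-hard to distinguish the instances with $u_0\ge u^*/2$ at the SE from those with $u_0\le2^{-K}u^*$ at the SE.
\end{prop}

The proof is in Appendix~\ref{app:hard}. Unless $\mathrm P=\mathrm{NP}$, the closed forms of \cite{hhh,twouser} therefore have no extension to all $N$, $K$ and gains that can be evaluated in polynomial time. The PU can still secure the bound of Prop.~\ref{prop:extreme}(i) by solving one assignment problem.

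\section{Numerical Illustration}\label{sec:num}

Take $f(x)=(1-e^{-x})^{100}$, as in \cite{hhh}. The target solves $e^x=1+100x$, so $6.4<\gs<6.5$. With a common receiver, an SE exists for all gains if $N\le K$ and for no gains if $N>K$. We have $f(1/\gs)<6.4^{-100}$ and $f(\gs)>5/6$. The fraction in Prop.~\ref{prop:extreme}(ii) is therefore less than $10^{-80}NDD_0$. For $N\le10^6$ and $D,D_0\le10^{20}$ it is less than $10^{-34}$. In this range, any power that the PU places on an SU's carrier acts as a price and carries almost no data.

For unequal targets, take a common receiver and $K=2$. Three SUs with targets $(2,\frac12,\frac12)$ have loads $(\frac23,\frac13,\frac13)$. They fit on two carriers, as $\{1\}$ and $\{2,3\}$. Yet the groups $\{2\}$ and $\{3\}$ violate \eqref{eq:C}, so some gains admit no SE. Four SUs with targets $(\frac32,\frac12,\frac12,\frac12)$ have loads $(\frac35,\frac13,\frac13,\frac13)$. It now takes two SUs to lock SU $1$ out of a carrier, and only three are available. So \eqref{eq:C} holds, and an SE exists for all gains.

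\section{Conclusion}\label{sec:conc}

We have determined when a PU can bring a population of interfering SUs to equilibrium for all channel gains. With a common receiver the answer is Condition \eqref{eq:C}, and with separate receivers it is $N\le K$. In the basic model, a matching condition decides whether coordination is free for the PU. When $\gs\ge1$ and $N<K$, the cost of coordination has an explicit bound but is NP-hard to approximate. Our existence proof uses arbitrarily large powers, and the corresponding criterion under a power cap remains open.

\appendices

\section{Proof of Prop.~\ref{prop:br}}\label{app:br}

Drop the index $n$, take $R=1$, and describe a strategy by its SINRs $s_k=\h_kp_k$.

(i) Let $\lambda>0$ be the utility of a best response. As in fractional programming \cite{dinkelbach}, every strategy satisfies
\[
\sum_k\big(f(s_k)-\lambda s_k/\h_k\big)\le\lambda c,
\]
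with equality at the best response. So each of its coordinates $s_k$ maximizes $f(s)-\lambda s/\h_k$ over $s\ge0$. If $s_k>0$, then $f'(s_k)=\lambda/\h_k$, and comparison with $s=0$ gives $f(s_k)\ge s_kf'(s_k)$. Hence $s_k\ge\gs$. Using carrier $k$ alone yields at most $\lambda$, so \eqref{eq:S} gives $f'(S(c\h_k))\le\lambda/\h_k=f'(s_k)$. Hence $s_k\le S(c\h_k)$. If no carrier of largest effective gain were used, moving one positive SINR to such a carrier would keep the throughput and save power.

(ii) Let $\lambda$ be the utility of the proposed strategy. By \eqref{eq:S}, $f(\h_kp_k)\le\lambda(c+p_k)$ for all $p_k\ge0$. Also, for $l\ne k$,
\[
\lambda\ge\frac{\h_kf(\gs)}{c\h_k+\gs}\ge\h_l\,\frac{f(\gs)}{\gs},
\]
so $f(\h_lp_l)\le\lambda p_l$ for all $p_l\ge0$. Summing over the carriers shows that no strategy yields more than $\lambda$.

(iii) We have $f(\h_kp_k)\le p_k\,(f(\gs)/\gs)\max_l\h_l$. Equality holds exactly when $p_k=0$, or when $\h_k$ is maximal and $s_k=\gs$. Sum over $k$.\qed

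\section{Proof of Prop.~\ref{prop:main}: Existence and Uniqueness}\label{app:main}

\emph{Step 1: if some admissible profile has $\mb p_0\ne0$, then an SE exists.} We argue with separate receivers, which includes the common receiver. The supremum of $u_0$ over admissible profiles is positive. Take a maximizing sequence. We have $u_0\le R_0K/\sum_kp_{0k}$. Since $f_0'(0)=0$, we also have $u_0\to0$ as $\mb p_0\to0$, uniformly in the other powers. So we may assume that $\mb p_0$ converges to a nonzero vector. By Prop.~\ref{prop:br}(i), the SINRs of the SUs are bounded, and the total power of SU $n$ is at least $\gs_n/\max_kg_{nnk}$.

We claim that the powers of the SUs are bounded. Suppose not. Along a subsequence, there is a carrier $k$ used by a fixed set $B$ of SUs, one of whom has a power tending to infinity on $k$. That SU has bounded SINR, so its interference tends to infinity. The interference of every other member of $B$ also tends to infinity, because the cross gains are positive. Thus $\h_{nk}\to0$, and hence $\gamma_{nk}\to\gs_n$, for all $n\in B$.

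Let $\mb p=(p_{nk})_{n\in B}$. Let $M$ be the matrix indexed by $B$ with zero diagonal and $M_{nm}=\gs_ng_{mnk}/g_{nnk}$ for $m\ne n$. Passing to a further subsequence, $\mb p/\|\mb p\|_1$ converges to a nonzero vector $\mb z\ge0$. Dividing the identities
\[
g_{nnk}p_{nk}=\gamma_{nk}\Big(1+g_{0nk}p_{0k}+\sum_{m\in B\setminus\{n\}}g_{mnk}p_{mk}\Big)
\]
by $\|\mb p\|_1$ and taking limits gives $\mb z=M\mb z$. For any one fixed term $\mb p$ of the subsequence, the same identities and $\gamma_{nk}\ge\gs_n$ give $M\mb p<\mb p$ in every coordinate. Put $\alpha=\max_{n\in B}z_n/p_{nk}>0$. Then $\mb z=M\mb z\le\alpha M\mb p<\alpha\mb p$ in every coordinate, which contradicts the choice of $\alpha$. This proves the claim.

A subsequence of the profiles therefore converges to a profile in which every power vector is nonzero. The utilities are continuous there, and the utility of any fixed deviation is continuous in the other users' powers. So the limit is admissible and attains the supremum.

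\emph{Step 2: sufficiency in (a).} Apply Lemma~\ref{lem:price} with $v_{nk}=g_{nk}$. For large $t$ we build a profile whose total received powers are $T_k=t/y_k$. For each SU $n$, with $k=\mu(n)$, consider the equation
\[
s_n=S_n\big(c_ng_{nk}(1+s_n)/T_k\big).
\]
Its right side is continuous in $s_n$ and at least $\gs_n$. As $t\to\infty$ it tends to $\gs_n$, uniformly for $s_n\in[\gs_n,\gs_n+1]$. For large $t$ the intermediate value theorem gives a solution in this interval, and $s_n\to\gs_n$. Let SU $n$ use only carrier $k=\mu(n)$, with $g_{nk}p_{nk}=T_ks_n/(1+s_n)$. Let the PU supply the remainder on every carrier:
\[
g_{0k}p_{0k}=T_k\Big(1-\sum_{n\in\mu^{-1}(k)}\frac{s_n}{1+s_n}\Big)-1 .
\]
This is positive for large $t$, because $w(\mu^{-1}(k))<1$.

By \eqref{eq:T}, SU $n$ has SINR $s_n=S_n(c_n\h_{nk})$ on $k=\mu(n)$. For $l\ne k$,
\[
\h_{nl}=\frac{g_{nl}y_l}{t}\le\frac{g_{nk}y_k}{t}=\frac{\h_{nk}}{1+s_n}\le\frac{\h_{nk}}{1+\gs_n}.
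\]
Since $c_n\h_{nk}\to0$, Prop.~\ref{prop:br}(ii) applies for large $t$. The profile is admissible, and Step 1 gives an SE.

\emph{Step 3: necessity in (a).} Let $G_1,\dots,G_K$ violate \eqref{eq:C}. Put $\beta=2+\gs_1$, and choose $\delta>0$ so small that $S_n(3\beta^2\delta c_n)\le\gs_n+1$ for all SUs. Set $g_{nk}=2\beta^2\delta$ for $n\in G_k$, and set all other gains of the SUs to $\delta$. The gains of the PU are arbitrary.

Suppose that some profile is admissible. Since $\h_{nk}\le g_{nk}$, Prop.~\ref{prop:br}(i) gives $1+\gamma_{nk}\le\beta$ for all SUs and carriers. By \eqref{eq:T},
\[
g_{nk}/T_k\le\h_{nk}\le\beta g_{nk}/T_k .
\]
SU $1$ uses a carrier $k$ on which its effective gain is largest. Its gains are all equal, so $T_k\le\beta T_l$ for all $l$. For $n\in G_k$ and $l\ne k$ we obtain
\[
\h_{nk}\ge2\beta^2\delta/T_k\ge2\beta\delta/T_l\ge2\h_{nl}.
\]
Thus all of $G_k\cup\{1\}$ use carrier $k$, which contradicts \eqref{eq:load}. Because of the factor $2$, the argument also applies to all sufficiently close gains.

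If all targets equal $\gs$, a group of $j$ SUs has load at least $1-w_1$ exactly when $j\gs\ge1$. So \eqref{eq:C} fails exactly when $N-1\ge K\lceil1/\gs\rceil$. In that case, whatever the gains, an admissible profile would have at least $\lceil1/\gs\rceil+1$ SUs on some carrier. This again contradicts \eqref{eq:load}.

\emph{Step 4: part (b).} Let $N\le K$. Apply Lemma~\ref{lem:price} with $v_{nk}=g_{nnk}/g_{0nk}$ and with all loads replaced by $1/2$. Condition \eqref{eq:C} holds for these loads, and the resulting $\mu$ is one-to-one. Halve $y_k$ on the unassigned carriers, and set $p_{0k}=t/y_k$ for all $k$. Let SU $n$ use only $k=\mu(n)$, with SINR $S_n(c_n\h_{nk})$, where $\h_{nk}=g_{nnk}/(1+g_{0nk}t/y_k)$.

As $t\to\infty$, we have $t\h_{nk}\to v_{nk}y_k$, and $p_{nk}/t$ has a positive limit. Let $l\ne k$. If $l$ is unassigned, then $t\h_{nl}\to v_{nl}y_l\le v_{nk}y_k/2$. If $l$ is assigned to another SU, that SU adds interference of order $t$, so $\lim t\h_{nl}<v_{nl}y_l\le v_{nk}y_k$. In both cases $\lim\h_{nl}/\h_{nk}<1$, while $c_n\h_{nk}\to0$. Prop.~\ref{prop:br}(ii) and Step 1 give an SE.

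Now let $N>K$. Choose gains with $g_{mmk}g_{nnk}\le\gs_m\gs_n\,g_{mnk}g_{nmk}$ for all SUs $m\ne n$ and all $k$. In an admissible profile, two SUs $m,n$ would use the same carrier $k$. Then
\[
\gamma_{mk}\gamma_{nk}<\frac{g_{mmk}g_{nnk}}{g_{mnk}g_{nmk}}\le\gs_m\gs_n,
\]
contrary to Prop.~\ref{prop:br}(i).

\emph{Step 5: part (c).} Put $x_k=p_{0k}/a_k$. In the variables $(\mb x,\mb p_1,\dots,\mb p_N)$, no SINR depends on $\mb a$. So neither the set $\mathcal E$ of admissible profiles with $\mb x\ne0$ nor the PU's throughput $\Theta=R_0\sum_kf_0(\gamma_{0k})$ depends on $\mb a$. The SEs are the minimizers in
\[
V(\mb a)=\min_{\mathcal E}\frac{c_0+\mb a\cdot\mb x}{\Theta}.
\]
The function $V$ is a finite-valued minimum of affine functions. It is therefore concave on $(0,\infty)^K$, and differentiable almost everywhere \cite[Thm.~25.5]{rockafellar}. Let $\mb a$ be a point of differentiability. Each SE defines an affine function that lies above $V$ and equals it at $\mb a$. Hence
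\[
\mb x/\Theta=\nabla V(\mb a),\qquad c_0/\Theta=V(\mb a)-\mb a\cdot\nabla V(\mb a).
\]
The first identity determines $\mb x$, and so $\mb p_0$, up to a positive scalar. If $c_0>0$, the second identity determines $\Theta$, and with it the scalar.\qed

\section{Proof of Prop.~\ref{prop:extreme}}\label{app:extreme}

An SE exists by Prop.~\ref{prop:main}. Since $\gs\ge1$, \eqref{eq:load} allows at most one SU per carrier. In an admissible profile we thus have
\begin{equation}\label{eq:Tq}
T_k=(1+\gs)(1+q_k)\ \text{ if an SU uses }k,\qquad T_k=1+q_k\ \text{ otherwise}.
\end{equation}

(i) Let $\mu$ maximize $\sum_n\log g_{n\mu(n)}$ among the one-to-one maps from the SUs to the carriers other than $b$. Take an optimal dual solution of this assignment problem \cite{shapley} and exponentiate its carrier variables. By complementary slackness we obtain numbers $\pi_k\ge1$ for $k\ne b$, equal to $1$ on unassigned carriers, such that
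\begin{equation}\label{eq:dual}
g_{n\mu(n)}/\pi_{\mu(n)}\ge g_{nk}/\pi_k\quad\text{for all }n\ge1\text{ and }k\ne b.
\end{equation}
Dividing the $\pi_k$ of the assigned carriers by their minimum preserves \eqref{eq:dual}. We may therefore assume that $\pi_k>1$ for at most $N-1$ carriers. Among the $N+1$ best carriers of SU $n$ there is then a carrier $k\ne b$ with $\pi_k=1$. Hence
\begin{equation}\label{eq:floor}
g_{n\mu(n)}/\pi_{\mu(n)}\ge g_{n(N+1)}\ge g_{n(1)}/D .
\end{equation}
In particular, $\pi_k\le D$ for all $k\ne b$.

Let the PU play
\[
q_b=D-1,\qquad 1+q_k=\max\{1,\ \pi_k/(1+\gs)\}\quad(k\ne b),
\]
and let SU $n$ use only $\mu(n)$, with SINR $\gs$. Its effective gain there is at least $g_{n\mu(n)}/\pi_{\mu(n)}$. In this profile $T_b=D$ and $T_k\ge\pi_k$ for all $k\ne b$. By \eqref{eq:dual} and \eqref{eq:floor}, no other carrier offers SU $n$ a larger effective gain, so the profile is admissible. The PU spends at most $\Lambda/g_{0b}$ and has SINR $D-1\ge\gs$ on $b$. This gives both bounds.

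(ii) On a carrier used by an SU, the PU's SINR is $s=q_k/(1+\gs(1+q_k))$. Thus $s<1/\gs\le\gs$ and $\gs s\le q_k$. Since $f(x)/x$ increases on $(0,\gs]$,
\[
f(s)\le\gs s\,f(1/\gs)\le q_k\,f(1/\gs).
\]
Let $P=\sum_kp_{0k}$. The PU's throughput on these carriers is at most $R_0g_{0b}Pf(1/\gs)$. By (i), its total throughput is $u_0P\ge R_0g_{0b}Pf(\gs)/\Lambda$. Taking the ratio proves the claim.

(iii) In the profile built in (i), raise $q_b$ to $(1+\gs)D$. The profile remains admissible. Now take any pure NE for this power vector. One of the $N+1$ best carriers of SU $n$ has $q_k=0$. By \eqref{eq:Tq}, its effective gain is at least $g_{n(N+1)}/(1+\gs)$. This exceeds $g_{n(1)}/(1+q_b)\ge\h_{nb}$, so no SU uses $b$. The PU has throughput at least $R_0f(\gs)$ and spends at most $(1+\gs)NDD_0/g_{0b}$.\qed

\section{Proof of Prop.~\ref{prop:rayleigh}}\label{app:rayleigh}

We count violations of Hall's condition, following the method of \cite{er}. The best carrier $b$ is almost surely unique and is independent of the SUs' gains, so we fix it. The sets $A_n$ do not depend on the means, which we take to be $1$.

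For a set $J$ of $s<K$ carriers, put $\psi_s=\Pr\{A_n\subseteq J\}$ and $r=K-s$. The event $A_n\subseteq J$ says that some gain in $J$ exceeds $(1+\gs)Z$, where $Z$ is the largest of the $r$ gains outside $J$. The variable $e^{-Z}$ is the minimum of $r$ independent uniform variables on $[0,1]$. Hence
\begin{equation}\label{eq:psi}
\psi_s\le s\,\mathbb E\,e^{-(1+\gs)Z}=s\,\frac{\Gamma(2+\gs)\Gamma(r+1)}{\Gamma(r+2+\gs)},
\end{equation}
with equality for $s=1$. In particular $\psi_1\sim\Gamma(2+\gs)K^{-1-\gs}$.

Condition \eqref{eq:H} fails if $A_n=\{b\}$ for some $n$. This has probability $1-(1-\psi_1)^N=(1-o(1))N\psi_1$, which is the lower bound.

Conversely, suppose that \eqref{eq:H} fails for a set of $s$ SUs. Then their acceptable carriers all lie in some set $J$ of size $s$ that contains $b$. The failure probability is therefore at most
\[
\sum_{s=1}^N\tau_s,\qquad\tau_s=\binom Ns\binom{K-1}{s-1}\psi_s^{\,s}.
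\]
The first term is $N\psi_1$. We show that the rest is $o(NK^{-1-\gs})$.

For $2\le s\le K/2$, \eqref{eq:psi} gives $\psi_s\le CsK^{-1-\gs}$, where $C$ depends only on $\gs$. Put $\xi=e^2CNK^{-\gs}$. Since $\gs>1$, we have $\xi\to0$ uniformly in $N$. Moreover
\[
\tau_s\le\Big(\frac{eN}{s}\Big)^s\,\frac sK\Big(\frac{eK}{s}\Big)^s\big(CsK^{-1-\gs}\big)^s\le\frac{\xi^s}{K}.
\]
These terms sum to $O(\xi^2/K)=o(NK^{-1-\gs})$.

For $s>K/2$, observe that $A_n\not\subseteq J$ if all gains in $J$ are at most $\frac{1+\gs}{2}\ln K$ and $Z\ge\frac12\ln K$. By independence, for large $K$,
\[
1-\psi_s\ge\big(1-K^{(1-\gs)/2}\big)\big(1-e^{-r/\sqrt K}\big)\ge0.99\,\big(1-e^{-r/\sqrt K}\big).
\]
Both binomial coefficients in $\tau_s$ are at most $\binom Kr\le\min\{K^r,2^K\}$. If $1\le r\le4\sqrt K$, then $\psi_s\le1-r/(5\sqrt K)$, so $\tau_s\le(K^2e^{-\sqrt K/10})^r$. If $r>4\sqrt K$, then $\psi_s\le1/25$, so $\tau_s\le(4/5)^K$. The sum of these terms decays faster than any power of $K$.

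The last statement of the proposition follows from Prop.~\ref{prop:hall}.\qed

\section{Proof of Prop.~\ref{prop:hard}}\label{app:hard}

Fix a rational $d$ with $1+\gs<d\le\min\{\overline D,1+2\gs\}$, and put $\theta=d/(1+\gs)\in(1,2)$. Fix a rational $\eta$ with $\theta\le\eta<\min\{\theta^2,2\}$, and put $\kappa=\theta^2/\eta\in(1,\theta]$. Fix an integer $C\ge\gs/((\kappa-1)f(\gs))$. These constants depend only on $f$ and $\overline D$.

\emph{Construction.} We reduce from 3-SAT. There is one carrier $z$, and for each variable there is one carrier for each of its two literals. Each clause has two \emph{clause carriers} and one \emph{spare carrier}. The SUs are as follows.
\begin{itemize}
\item One \emph{guard} has gain $d$ on $z$.
\item Each variable has one SU, with gain $d$ on $z$ and gain $\eta$ on the carriers of its two literals.
\item Each clause has three SUs, one for each of its literals. Such an SU has gain $d$ on the carrier of its literal and gain $\eta$ on the two carriers of its clause.
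\end{itemize}
All other gains of the SUs equal $1$. There are more carriers than SUs. The PU has gain $1/(CK2^K)$ on $z$ and gain $1$ elsewhere, so $u^*=R_0f(\gs)/\gs$. The instance has polynomial size, and it has an SE by Prop.~\ref{prop:main}.

\emph{Satisfiable formulas.} Fix a satisfying assignment. The PU plays $q_k=d-1$ on the carriers of the true literals and is silent elsewhere. The guard takes $z$, and each variable SU takes the carrier of its false literal. In each clause, one SU whose literal is true takes the spare carrier, and the other two take one clause carrier each. Every SU has SINR $\gs$.

The guard has effective gain $d$, the largest possible. A variable SU has effective gain $\eta$ on its own carrier, $\theta\le\eta$ on $z$, and at most $\eta$ elsewhere. An SU on a clause carrier has $\eta$ there, at most $\theta$ on the carrier of its literal, and at most $\eta$ elsewhere. An SU on a spare carrier has $1$ there, $d/d=1$ on the carrier of its literal, $\eta/(1+\gs)<1$ on its clause carriers, and at most $1$ elsewhere. So the profile is admissible. It gives
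\[
u_0=R_0\,\frac{f(d-1)}{d-1}\ge R_0\,\frac{f(\gs)}{2\gs}=\frac{u^*}2 .
\]

\emph{Unsatisfiable formulas.} Take any admissible profile and write $I_k=1+q_k$. No two SUs share a carrier. By \eqref{eq:Tq} and Prop.~\ref{prop:br}(iii), if SU $n$ uses carrier $k$, then
\begin{equation}\label{eq:env}
\frac{g_{nk}}{I_k}\ge\frac{g_{nl}}{(1+\gs)I_l}\quad\text{for all }l.
\end{equation}
Suppose that $I_z<\kappa$. Apply \eqref{eq:env} with $l=z$. Every carrier $k$ used by the guard or by a variable SU satisfies
\[
g_{nk}/I_k>\theta/\kappa=\eta/\theta\ge1 .
\]
So the guard uses $z$. Each variable SU is then excluded from $z$ and uses the carrier of one of its literals $\ell$, with $I_\ell<\theta$. For each variable, choose one such literal and declare it false.

Some clause has three false literals. Apply \eqref{eq:env} to each of its three SUs, with $l$ the carrier of that SU's literal. Since $I_l<\theta$, the SU uses only carriers on which its gain exceeds $1$. The carrier of its literal is taken by a variable SU. So the three SUs must fit on the two clause carriers, which is impossible.

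Hence $I_z\ge\kappa$ in every admissible profile. The PU then spends at least $CK2^K(\kappa-1)$ on $z$, and its throughput is at most $R_0K$. By the choice of $C$, this gives $u_0\le2^{-K}u^*$.\qed

\end{document}
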